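# Coloring relaxations for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the symmetric traveling salesman problem (TSP), one is given $n$ cities and a cost for each pair of them, and seeks a cheapest cycle through all the cities. Such a cycle is called a tour. Lower bounds are obtained by minimizing the cost over a convex set containing all tours. The standard choice is the subtour polytope, defined by the degree equations and the subtour elimination inequalities [13]. A first test for any new constraint is whether it cuts off a point of this polytope.

Several semidefinite constraints have been put to this test. Cvetković et al. [4] bounded the algebraic connectivity from below, and Goemans and Rendl [8] showed that their constraint holds on the whole subtour polytope. Çezik and Iyengar [3] proposed three further constraints, based on coloring, spanning trees and translational invariance. Gutekunst and Williamson [12] showed that the spanning tree constraint is also implied by subtour elimination. This outcome is not automatic: the relaxation of de Klerk et al. [5] does cut off points of the subtour polytope.

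To our knowledge, the strength of the coloring constraint has not been determined. It relaxes the statement that a tour on an even number of vertices is bipartite, and there are many ways to tighten it. One can require the color classes to have equal size, or add any inequality known for the maximum cut problem. We ask what the strongest constraint of this kind would achieve. That is, which solutions of the degree equations are convex combinations of bipartite graphs, and which are convex combinations of balanced bipartite graphs?

The odd cycle inequalities are necessary for both. They are not sufficient for general vectors. Grötschel and Pulleyblank [10] studied the graphs whose bipartite subgraph polytope they describe, and Guenin [11] showed that these are the graphs without an odd $K_5$ minor. That theorem restricts the support of a vector and does not address balance. In the TSP the support may be the complete graph.

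In Section 2 we show that a bound on the degrees can replace all restrictions on the support. A vector in the unit cube with degree at most 2 at every vertex is a convex combination of balanced bipartite graphs if and only if it satisfies the odd cycle inequalities. The proof gives a polynomial-time rounding algorithm.

In Section 3 we apply this to the TSP. For even $n$, every point of the subtour polytope is a convex combination of balanced bipartite graphs. For odd $n$, the same holds for every extreme point other than a tour. Together with [8, 12], this shows that for symmetric costs the semidefinite constraints of [3], even when combined, never improve on the subtour bound. We also show that one round of Chvátal-Gomory cuts makes the coloring constraint of [3] at least as strong as the best constraint of its kind.

In Section 4 we show that the degree bound 2 is best possible. If balance is not required, it can be dropped at four vertices, but not at five.

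## 2 Coloring relaxations and odd cycles

Let $V$ be a set of $n$ vertices and $E$ the edge set of the complete graph on $V$. For $x\in\mathbf R^E$ and $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$, and let $\chi^F$ be the incidence vector of $F$. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two ends and with exactly one end in $W$, respectively. Paths and cycles are identified with their edge sets. We write $A(x)$ for the symmetric matrix with zero diagonal and off-diagonal entries $x_{ij}$.

The coloring constraint of [3] on $A=A(x)$ asks for a symmetric matrix $M$ with

$$2I+\mathbf 1\mathbf 1'-2M\succeq0,\qquad \mathbf{diag}(M)=\mathbf 1,\qquad M\ge A,\qquad M\in[0,1]^{n\times n}. \tag{1}$$

If $(L,R)$ is a partition of $V$ with sign vector $s\in\{\pm1\}^V$, then $M=I+A(\chi^{\delta(L)})$ gives $2I+\mathbf 1\mathbf 1'-2M=ss'$. Hence (1) holds for every bipartite graph and, by convexity, on the polytope

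$$\mathrm{BIP}(V)=\operatorname{conv}\{\chi^F: F\subseteq\delta(L),\ L\subseteq V\}.$$

A *bisection* is a partition $(L,R)$ whose parts differ in size by at most one. A graph on $V$ is *balanced bipartite* if some bisection cuts all its edges. The strongest convex constraint valid for all such graphs is membership in

$$\mathrm{BIS}(V)=\operatorname{conv}\{\chi^F: F\subseteq\delta(L),\ (L,R)\text{ a bisection}\}.$$

Both polytopes satisfy the odd cycle inequalities

$$x(C)\le |C|-1\qquad\text{for every odd cycle } C. \tag{2}$$

Define

$$D(V)=\{x\in[0,1]^E: x(\delta(v))\le2\ \ \forall v\in V\},\qquad P(V)=\{x\in D(V): x\text{ satisfies (2)}\}.$$

**Theorem 1.** *For every finite set $V$,*

$$D(V)\cap\mathrm{BIS}(V)=D(V)\cap\mathrm{BIP}(V)=P(V).$$

It suffices to prove $P(V)\subseteq\mathrm{BIS}(V)$. We show that every nonzero extreme point of $P(V)$ has an edge of value one. We then remove both ends of this edge, bisect the remaining vertices, and put the two ends back on opposite sides.

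We call $y_e=1-x_e$ the *length* of $e$. Then (2) says that every odd cycle has length at least 1. The same bound holds for every closed walk with an odd number of edges, because such a walk contains an odd cycle.

### 2.1 Extreme points

Boyd and Pulleyblank [2] showed that extreme points of the subtour polytope have edges of value one. We obtain the analogue for $P(V)$ by counting a laminar family of tight constraints, as is customary in iterative rounding [14]. Here the degree bound itself forces the tight odd cycles to be almost laminar.

**Lemma 1.** *Let $x\in P(V)$ satisfy $x_e<1$ for all $e$. Let $C_1\ne C_2$ be odd cycles of length exactly 1 with a common vertex. Then one of the following holds.*

*(a) The vertex set of one cycle is properly contained in that of the other.*

*(b) The cycles are triangles with a common edge $ij$. Both $i$ and $j$ have degree exactly 2 in $x$, and $x$ vanishes on all edges at $i$ or $j$ outside $C_1\cup C_2$.*

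*Proof.* All lengths are positive. By the degree bound,

$$y(F)\ge|F|-2\qquad\text{for } F\subseteq\delta(v), \tag{3}$$

with equality only if $x(F)=2$.

Let $H=C_1\cup C_2$. This is a connected graph whose degrees $d_H(v)$ lie in $\{2,3,4\}$. Call $v$ a branch vertex if $d_H(v)>2$, and put $b=\sum_{v\in V(H)}(d_H(v)-2)$. The number $b$ is even and positive. Summing (3) over the branch vertices gives

$$b\le 2y(H)=4-2y(C_1\cap C_2).$$

Suppose $b=4$. Then the cycles share no edge, and every vertex of $H$ is a branch vertex. So every vertex has degree 4 and $H$ has only two vertices, which is impossible. Thus $b=2$.

A vertex of degree 4 is also impossible. Its four edges would have total length at least 2, whereas $y(H)\le2$ and $H$ has further edges.

Hence $H$ has exactly two branch vertices $i,j$, both of degree 3. Every edge of $H$ lies on a cycle, so $H$ consists of three internally disjoint $i$–$j$ paths $Q_0,Q_1,Q_2$, with $C_1=Q_0\cup Q_1$ and $C_2=Q_0\cup Q_2$. Put

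$$t=y(Q_1)=y(Q_2)=1-y(Q_0)<1.$$

If one of $Q_1,Q_2$ is a single edge, the other is not, and (a) holds. Otherwise (3) gives

$$2\le y(\delta(i)\cap H)+y(\delta(j)\cap H)\le \alpha(1-t)+2t,$$

where $\alpha=2$ if $Q_0$ is a single edge and $\alpha=1$ if it is not. Since $t<1$, we must have $\alpha=2$, and equality holds throughout. Every edge of $Q_1\cup Q_2$ therefore meets $i$ or $j$, so both paths have two edges. Moreover, (3) is tight at $i$ and at $j$. This is (b). ∎

**Lemma 2.** *Every nonzero extreme point $x$ of $P(V)$ has an edge $e$ with $x_e=1$.*

*Proof.* Suppose not. Let $F\neq\emptyset$ be the support of $x$, and let $T$ be the set of vertices with $x(\delta(v))=2$. All lengths are positive, so every odd cycle of length 1 lies in $F$.

As $x$ is extreme, $\mathbf R^F$ is spanned by the vectors $\chi^{\delta(v)\cap F}$, $v\in T$, and the incidence vectors of the odd cycles of length 1. Choose a maximal independent set of vectors of the first kind, and extend it to a basis by a family $\mathcal C$ of such cycles.

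In case (b) of Lemma 1,

$$\chi^{C_1}+\chi^{C_2}=\chi^{\delta(i)\cap F}+\chi^{\delta(j)\cap F},\qquad i,j\in T,$$

so $C_1$ and $C_2$ cannot both belong to $\mathcal C$. The vertex sets of the cycles in $\mathcal C$ are therefore distinct, and any two are disjoint or nested.

Each such set $W$ contains at most $(|W|-1)/2$ of the sets, counting itself. To see this, partition $W$ into the maximal sets of the family properly inside it and the remaining singletons. All blocks have odd size, so their number $m$ is odd, and $m\ge3$. By induction the count is at most $1+(|W|-m)/2\le(|W|-1)/2$.

Let $U$ be the set of vertices covered by $\mathcal C$. Every vertex of $T$ meets at least three edges of $F$, and every vertex of $U$ meets at least two. Thus

$$3|T|+2|U\setminus T|\le 2|F|\le 2|T|+2|\mathcal C|.$$

If $\mathcal C=\emptyset$, this forces $T=\emptyset$ and then $F=\emptyset$, a contradiction. If $\mathcal C\ne\emptyset$, it gives $2|\mathcal C|\ge|U|$, whereas the preceding paragraph gives $2|\mathcal C|\le|U|-1$. ∎

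### 2.2 Removing an edge of value one

Suppose $x_{uv}=1$. The next lemma replaces paths $r,u,v,j$ by edges $rj$. Such a replacement preserves the parity of closed walks.

**Lemma 3.** *Let $x\in P(V)$ with $x_{uv}=1$, let $\bar V=V\setminus\{u,v\}$, and fix $r\in\bar V$. Define $\bar x$ on $E(\bar V)$ by*

$$\bar x_{rj}=\max\{x_{rj},\ x_{ur}+x_{vj}-1\}\qquad (j\in\bar V\setminus\{r\}),$$

*and $\bar x_e=x_e$ on all other edges. Then $\bar x\in P(\bar V)$.*

*Proof.* Clearly $0\le\bar x\le1$. Since $p+q-1\le pq$ for $p,q\in[0,1]$,

$$0\le\bar x_{rj}-x_{rj}\le x_{ur}x_{vj}.$$

A vertex $j\ne r$ thus gains at most $x_{vj}$ in degree, and it loses the edge $vj$. The vertex $r$ gains at most $x_{ur}\sum_{j\in\bar V}x_{vj}\le x_{ur}$, and it loses the edge $ur$. So the degree bounds hold.

Given an odd cycle on $\bar V$, replace each of its edges $rj$ with $\bar x_{rj}>x_{rj}$ by the path $r,u,v,j$. This path has three edges and length $y_{ur}+y_{vj}=1-\bar x_{rj}$. The result is a closed walk with an odd number of edges, whose length under $x$ equals the length of the cycle under $\bar x$. That length is at least 1. ∎

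There are two ways to put $u$ and $v$ back on opposite sides, and they cut complementary subsets of $\delta(\{u,v\})$. The following lemma bounds the weight of the better choice.

**Lemma 4.** *Let $K$ be a nonempty finite set with weights $w\ge0$, and let $g\in K$ have maximum weight. There are numbers $\kappa$ and $c_h\in[0,w_h]$, $h\in K\setminus\{g\}$, with the following properties.*

*(i) For every $z\in[0,1]^K$ with $z(K)\le2$,*

$$w\cdot z\le\kappa+\sum_{h\ne g}c_h(z_g+z_h-1).$$

*(ii) For every $K_1\subseteq K$ containing $g$,*

$$\max\{w(K_1),\,w(K\setminus K_1)\}\ge\kappa+c(K_1\setminus\{g\}).$$

*Proof.* Define

$$\varphi(\mu)=w_g-\mu-\sum_{h\ne g}\max\{w_h-\mu,0\}.$$

If $\varphi(0)\ge0$, take $\mu=0$. Otherwise $K\setminus\{g\}$ has at least two elements of positive weight. Let $a\ge b>0$ be its two largest weights. Then $\varphi(b)=w_g-a\ge0$, so we can take $\mu\in(0,b]$ with $\varphi(\mu)=0$. In both cases put

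$$c_h=\max\{w_h-\mu,0\},\qquad \gamma=\sum_{h\neq g}c_h,\qquad \kappa=w_g+\mu.$$

Then $w_g=\mu+\varphi(\mu)+\gamma$, with $\varphi(\mu)\ge0$, and $w_h\le\mu+c_h$ for $h\neq g$. Hence

$$\begin{aligned}w\cdot z&\le\mu z(K)+\varphi(\mu)z_g+\sum_{h\ne g}c_h(z_g+z_h)\\&\le 2\mu+\varphi(\mu)+\gamma+\sum_{h\ne g}c_h(z_g+z_h-1),\end{aligned}$$

which is (i).

If $\mu=0$, then $w(K_1)$ equals the right side of (ii). Suppose $\mu>0$, and let $N=\{h\ne g:w_h\ge\mu\}$. Then $|N|\ge2$, we have $w_h=\mu+c_h$ on $N$, and $c$ vanishes outside $N$. If $K_1$ meets $N$, then

$$w(K_1)\ge w_g+\mu+c(K_1\setminus\{g\}).$$

Otherwise $c(K_1\setminus\{g\})=0$, and $w(K\setminus K_1)\ge w(N)\ge2\mu+\gamma=\kappa$. ∎

### 2.3 Constructing the bisection

We now prove the optimization form of Theorem 1.

**Theorem 2.** *For every $w\in\mathbf R^E_+$ there is a bisection $(L,R)$ with*

$$w(\delta(L))\ge\max\{w\cdot x:x\in P(V)\}.$$

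*For rational $w$, such a bisection can be found in polynomial time.*

*Proof.* We use induction on $n$, the cases $n\le2$ being trivial. Let $x$ be an optimal extreme point. If $x=0$, any bisection will do. Otherwise Lemma 2 gives an edge $uv$ with $x_{uv}=1$.

Let $K=\delta(\{u,v\})$, so that $x(K)\le2$. After exchanging the names of $u$ and $v$ if necessary, an edge of maximum weight in $K$ has the form $g=ur$. Take $\kappa,c$ from Lemma 4 and $\bar V,\bar x$ from Lemma 3. Define weights on $E(\bar V)$ by

$$\bar w_{rj}=w_{rj}+c_{vj}\quad(j\in\bar V\setminus\{r\}),\qquad \bar w_e=w_e\ \text{ otherwise}.$$

For $h=ui\in K$ with $i\ne r$, the degree bound at $u$ gives $x_g+x_h\le1$. For $h=vr$, the same inequality follows from (2) for the triangle $uvr$. These terms can therefore be dropped from Lemma 4(i), leaving

$$\sum_{e\in K}w_ex_e\le\kappa+\sum_{j\in\bar V\setminus\{r\}}c_{vj}\bar x_{rj}.$$

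Since $\bar x\ge x$ on $E(\bar V)$, it follows that

$$w\cdot x\le w_{uv}+\kappa+\bar w\cdot\bar x. \tag{4}$$

By Lemma 3 and induction, $\bar V$ has a bisection $(\bar L,\bar R)$ whose cut $\bar F\subseteq E(\bar V)$ satisfies $\bar w(\bar F)\ge\bar w\cdot\bar x$. We may assume $r\in\bar L$. Both

$$(\bar L\cup\{v\},\ \bar R\cup\{u\})\qquad\text{and}\qquad(\bar L\cup\{u\},\ \bar R\cup\{v\})$$

are bisections of $V$, and both cut $\bar F$ and $uv$. The first cuts a subset $K_1$ of $K$, and the second cuts $K\setminus K_1$. The set $K_1$ contains $g$ and all edges $vj$ with $j\in\bar R$. By Lemma 4(ii), the better bisection has weight at least

$$w_{uv}+w(\bar F)+\kappa+\sum_{j\in\bar R}c_{vj}=w_{uv}+\kappa+\bar w(\bar F).$$

By (4), this is at least $w\cdot x$.

For the running time, the inequalities (2) can be separated in polynomial time [10]. An optimal extreme point of $P(V)$ can therefore be found in polynomial time [9]. There are at most $n/2$ steps, and the total weight never increases. In Lemma 4, either $\mu=0$ or $\mu=(w(N)-w_g)/(|N|-1)$. So each step multiplies a common denominator of the weights by at most $2n$, and all numbers have polynomial size. ∎

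*Proof of Theorem 1.* The polytope $\mathrm{BIS}(V)$ is closed under decreasing coordinates within $\mathbf R^E_+$. A nonnegative vector outside it is therefore separated from it by an inequality with nonnegative coefficients. By Theorem 2, no point of $P(V)$ is separated in this way. Thus $P(V)\subseteq\mathrm{BIS}(V)\subseteq\mathrm{BIP}(V)$, and (2) is valid for $\mathrm{BIP}(V)$. ∎

As an illustration, the vector equal to $2/3$ on the edges of a graph of maximum degree three, and zero elsewhere, lies in $P(V)$. Theorem 2 thus contains the theorem of Gerke et al. [6] that every such graph with nonnegative weights has a bisection carrying at least two thirds of the weight. For larger maximum degrees see [6, 7].

## 3 Subtour elimination and Chvátal-Gomory cuts

For $n\ge3$, the subtour polytope is

$$S(V)=\{x\in[0,1]^E:\ x(\delta(v))=2\ \ \forall v,\quad x(E(W))\le|W|-1\ \ \forall\,\emptyset\ne W\subsetneq V\}.$$

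Given the degree equations, the inequality for $W$ is equivalent to $x(\delta(W))\ge2$. It implies (2) for every odd cycle with vertex set $W$. So the only odd cycles whose inequalities can fail on $S(V)$ are tours.

**Corollary 1.** *If $n$ is even, then $S(V)\subseteq\mathrm{BIS}(V)$. If $n$ is odd, every extreme point of $S(V)$ is either a tour or a point of $\mathrm{BIS}(V)$.*

*Proof.* For even $n$ no odd cycle is a tour, so $S(V)\subseteq P(V)$ and Theorem 1 applies.

Let $n$ be odd, and let $x$ be an extreme point outside $\mathrm{BIS}(V)$. By Theorem 1, some tour $T$ has $x(T)>n-1$. Then $x_e>0$ on $T$. Since $x(E)=n$, also $x_e<1$ off $T$.

If $T$ has at least four edges in $\delta(W)$, then $x(\delta(W))\ge4-y(T)>3$. Hence $T$ has exactly two edges in every cut with $x(\delta(W))=2$. Every constraint tight at $x$ is therefore tight at $\chi^T$, and so $x=\chi^T$. ∎

The corollary covers other notions of coloring as well. Suppose that the $n$-cycle has a homomorphism to a graph $H$. Every bipartite graph then has one too. Hence, for either parity of $n$, the subtour polytope lies in the convex hull of the graphs on $V$ that have a homomorphism to $H$. This includes the constraints given by the chromatic number and the circular chromatic number of a tour.

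We can now compare all the constraints of [3] with $S(V)$. Besides (1), these are the following conditions on $A=A(x)$.

- *Connectivity.* The second smallest eigenvalue of $2I-A$ is at least $2-2\cos(2\pi/n)$.
- *Spanning trees.* Every principal minor of $2I-A$ of order $n-1$ is at least $n$. This is the convex form of the constraint, as in [5, 12]. The inequality is printed in the opposite direction in [3].
- *Translational invariance.* We have $A=X+X'$ for a doubly stochastic matrix $X$ such that, for each $k$, the $k$ largest eigenvalues of $(X-X')(X'-X)$ sum to at most the $k$ largest Laplacian eigenvalues of the $n$-cycle.

For odd $n$, constraint (1) is applied in [3] after adding a copy $0$ of vertex $1$, joined to it by an edge of value one and no cost.

**Corollary 2.** *For even $n$, every $x\in S(V)$ satisfies (1) and the three conditions above. For odd $n$, every $x\in S(V)$ satisfies the three conditions and has an extension of equal cost to $V\cup\{0\}$ that satisfies all four. Hence, for symmetric costs, the bound obtained from these constraints and the degree equations is at most the subtour bound.*

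*Proof.* The connectivity condition holds on $S(V)$ by [8], and the spanning tree condition by [12, Theorem 1.1]. For translational invariance take $X=A/2$. For even $n$, constraint (1) follows from Corollary 1.

For odd $n$, put $\tilde x_{01}=1$ and $\tilde x_{0i}=\tilde x_{1i}=x_{1i}/2$ for $i\in V\setminus\{1\}$, leaving the other values unchanged. The cost is preserved, and all degrees equal 2. A cut that does not separate $0$ from $1$ has the value of a cut of $x$. A cut that separates them has value

$$1+\tfrac12\big(x(\delta(W))+x(\delta(W\cup\{1\}))\big)$$

for some $W\subseteq V\setminus\{1\}$. At least one of $W$ and $W\cup\{1\}$ is a nonempty proper subset of $V$, so this value is at least 2. Thus $\tilde x\in S(V\cup\{0\})$, and the even case applies. ∎

Theorem 1 also determines how much can be gained by tightening the conditions on the auxiliary matrix $M$.

**Corollary 3.** *Let $\mathcal M\subseteq[0,1]^E$ be a convex set containing the cut vectors of all bisections. Then*

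$$P(V)\subseteq\{x\in D(V):x\le m\text{ for some }m\in\mathcal M\},$$

*with equality if every point of $\mathcal M$ satisfies (2).*

*Proof.* By Theorem 1, each point of $P(V)$ is dominated by a convex combination of cut vectors of bisections. Conversely, if $m$ satisfies (2) and $x\le m$, then $x$ satisfies (2). ∎

The triangle inequalities $m_{ij}\le m_{ik}+m_{kj}$ and $m_{ij}+m_{jk}+m_{ik}\le2$ imply (2); see [1]. Once they are imposed on $M$, semidefiniteness has no further effect on the feasible points of $D(V)$. The same is true of the balance condition and of every other inequality valid for the cut vectors of bisections.

Constraint (1) alone is weaker than (2). Take two disjoint triangles with values $3/4$, joined by a perfect matching with values $1/2$. This vector satisfies the degree equations and violates (2). It satisfies (1): take $2I+\mathbf 1\mathbf 1'-2M$ to be the Gram matrix of two triples of unit vectors at mutual angles $120^\circ$, lying in orthogonal planes.

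One round of the Chvátal-Gomory procedure of [3] closes this gap.

**Lemma 5.** *Every odd cycle inequality is implied by a Chvátal-Gomory cut of rank at most one with respect to (1).*

*Proof.* Let $C$ be an odd cycle with $k$ edges, and let $I_C$ be the diagonal indicator matrix of its vertex set. The least eigenvalue of a $k$-cycle is $-2\cos(\pi/k)$, so

$$Z=A(\chi^C)+2\cos(\pi/k)\,I_C\succeq0.$$

From $\mathbf{Tr}\big(Z(2I+\mathbf 1\mathbf 1'-2M)\big)\ge0$ and $M\ge A$ we obtain

$$x(C)\le\sum_{ij\in C}M_{ij}\le\frac k2\big(1+\cos(\pi/k)\big)<k.$$

Rounding down the right side gives $x(C)\le k-1$. ∎

By Theorem 1, every point of $D(V)$ that survives these cuts lies in $\mathrm{BIS}(V)$.

## 4 Larger degrees and conclusion

The degree bound in Theorem 1 cannot be raised, even at one vertex. Let $n\ge4$ be even and $0<\epsilon\le1$. Give value one to the edges of a path $a,c,b$ and of a disjoint path on the other $n-3$ vertices. Let $d$ be an end of the second path, and give $cd$ value $\epsilon$.

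The support is a tree, so (2) holds. Only $c$ has degree above 2, and its degree is $2+\epsilon$. Both paths have an odd number of vertices, so a bisection cutting all their edges puts $c$ and $d$ on the same side. The vector is therefore not in $\mathrm{BIS}(V)$.

Without the balance requirement, a few vertices may have arbitrary degree.

**Theorem 3.** *If $x\in[0,1]^E$ satisfies (2) and at most four vertices have $x(\delta(v))>2$, then $x\in\mathrm{BIP}(V)$. The statement fails with five in place of four.*

*Proof.* The vector equal to $2/3$ on $K_5$ satisfies (2). Its entries sum to $20/3$, while a cut of $K_5$ has at most six edges. This proves the second claim.

For the first, we pass to loopless multigraphs in which each edge is marked either "cut" or "uncut". A 2-coloring *satisfies* an edge if it agrees with the mark. A cycle, possibly of two parallel edges, is now called odd if it has an odd number of edges marked "cut".

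Assume that all odd cycles have length at least 1 and that at most four degrees exceed 2. We show by induction on the number of vertices that, for every $w\ge0$, some coloring satisfies edges of total weight at least $w\cdot x$. Marking all edges "cut" then gives the theorem, by separation as before.

Guenin's theorem [11] states that $\{y\ge0:y(C)\ge1\text{ for all odd }C\}$ is integral when there is no odd $K_5$ minor. This applies when there are at most four vertices. In that case some edge set of weight at most $w\cdot y$ meets all odd cycles, and the remaining edges can be satisfied simultaneously.

Otherwise choose a vertex $v$ of degree at most 2. If it has no edges, delete it. If it has, apply Lemma 4 to $K=\delta(v)$ with heaviest edge $g=vr$, and put

$$J=\{h\in K\setminus\{g\}:x_g+x_h>1\}.$$

An edge of $J$ parallel to $g$ forms with $g$ a cycle of length less than 1. It therefore has the same mark as $g$, and is satisfied whenever $g$ is. Let $J_0$ be the set of these edges.

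Delete $v$. For each $h=vj\in J\setminus J_0$, add an edge $rj$ of value $x_g+x_h-1$ and weight $c_h$. Mark it so that it is satisfied exactly when some color of $v$ satisfies both $g$ and $h$.

The new edge has the length and parity of the path $r,v,j$, so odd cycles still have length at least 1. The degree of $j$ does not increase. Neither does that of $r$, because

$$\sum_{h\in J}(x_g+x_h-1)\le x_g.$$

This is immediate for $|J|\le1$. For $|J|\ge2$, the sum is at most $(2-x_g)-2(1-x_g)=x_g$.

Let $\bar w,\bar x$ be the new weights and values. Lemma 4(i) gives $w\cdot x\le\kappa+c(J_0)+\bar w\cdot\bar x$. Color the new graph by induction. By Lemma 4(ii), the better color for $v$ yields satisfied weight at least $\kappa+c(J_0)+\bar w\cdot\bar x$ in the original graph. ∎

Under the degree equations, then, the strongest convex constraint valid for all balanced bipartite graphs is equivalent to the odd cycle inequalities. For even $n$ these are consequences of subtour elimination.

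This conclusion concerns coloring imposed alongside the other constraints. It does not extend to convex hulls of graphs that satisfy the coloring condition and the degree equations at once. For example, two triangles of value $1/2$ joined by a perfect matching of value one form a point of the subtour polytope. This point is not a convex combination of 2-factors, since each would have exactly three edges in a cut.

One intermediate case remains open to us. Held and Karp [13] showed that every point of the subtour polytope is a convex combination of connected spanning subgraphs with exactly one cycle. We do not know whether, for even $n$, these subgraphs can always be chosen bipartite.
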